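\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pmax}{p_{\max}}

\begin{document}
\title{Maximal Social Learning without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents act in sequence and try to match an unknown state. After seeing a private signal, agent $n$ may pay a fixed cost to observe up to $K(n)$ predecessors of her choice. Song (2015) proved that, under strong private beliefs, learning is maximal if and only if $K(n)\to\infty$. His theorem assumes two states, symmetric signal densities and a symmetric pure equilibrium. I prove it for any finite number of equally likely states, any non-revealing signal structure with strong private beliefs, and every equilibrium. I also give a rate. The payoff loss of agent $n$ lies between two exponentially decreasing functions of $K(n)$, up to a summable correction that cannot be omitted in general. Two further results concern two states. Under strong beliefs and a balance condition weaker than symmetry, I determine the asymptotic payoffs exactly for every unbounded capacity structure. Without assuming strong beliefs, I characterize the signal structures for which $K(n)\to\infty$ guarantees maximal learning.

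\begin{flushleft}
\textbf{Keywords:} Social learning, Endogenous observation, Information aggregation, Speed of learning
\end{flushleft}
\begin{flushleft}
\textbf{JEL Classification:} C72, D83, D85
\end{flushleft}
\end{abstract}

\section{Introduction}

How much can people learn from one another when they pay to look and choose where to look? Think of a firm selecting one of several technologies. If its own tests are convincing, it acts on them. Otherwise it commissions a survey of a limited number of earlier adopters. The firms that skip the survey keep adding independent evidence to the record, so one may hope that a large survey identifies the best technology.

Song \cite{Song15} formalized this idea. He calls private beliefs \emph{strong} if some signals are so convincing that their holders would not pay the observation cost even to be told the state. Learning is \emph{maximal} if late agents are as accurate as someone who can buy the state at that cost. His main result, Theorem 2, says that under strong beliefs learning is maximal exactly when the observation capacity $K(n)$ tends to infinity.

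That theorem assumes two states, signal densities with $f_1(s)=f_0(-s)$, and an equilibrium in which each agent observes the same neighborhood at the signals $s$ and $-s$. These assumptions address a real difficulty. An agent may consult different predecessors at different signals. When those predecessors disagree, her action need not be monotone in her signal, and this can cancel the evidence supplied by the types who do not observe. Symmetry excludes such cancellation. Without it, cancellation can occur: in Section 5.2, arbitrarily many consecutive equilibrium actions are fair coin tosses in both states, conditional on an event of fixed positive probability.

Theorem \ref{thm:main} shows that the characterization nevertheless holds without any symmetry. It covers any finite number of equally likely states, any non-revealing signal structure with strong beliefs, and all equilibria, pure or mixed. It is also quantitative. Let $L_n$ be the expected payoff that agent $n$ loses relative to an agent who can buy the state. For explicit constants $\bar\ell,C>0$ and $\lambda,\rho\in(0,1)$, which depend on neither the capacities nor the equilibrium,
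\[
\bar\ell\,\lambda^{K(n)}\le L_n\le C\rho^{K(n)}+\xi_n,
\qquad\text{where }\xi_n\ge0\text{ and }\sum_n\xi_n\le \frac{C}{1-\rho}.
\]
The correction $\xi_n$ is zero if capacity never rises by more than one from an agent to her successor. In that case the loss is $e^{-\Theta(K(n))}$. For all capacity structures, the bounds identify $\log n$ as the order of capacity at which the total loss of society becomes finite.

The proof rests on a revealed preference argument. An action may be uninformative given the whole history, but it must add information to any set of actions \emph{that its author could have observed}. Otherwise she would have gained by observing that set and following it. I turn this into an inequality which shows that adding her action to the set shrinks a measure of overlap between the states by a fixed factor.

Two further theorems concern two states. Theorem \ref{thm:exact} assumes strong beliefs and a balance condition that symmetry implies. It gives the exact asymptotic loss for every unbounded capacity structure, including those under which maximal learning fails. Theorem \ref{thm:weak} drops strong beliefs. For a cost $c\in(0,\frac12)$, it shows that $K(n)\to\infty$ guarantees maximal learning if and only if the support of the private belief reaches down to $c$ and up to $1-c$.

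Section 2 discusses related work. Sections 3 and 4 set out the model and the notion of learning. Section 5 contains the results for strong beliefs, Section 6 relaxes two assumptions, and Section 7 concludes. Proofs are in the Appendix.

\section{Literature Review}

The sequential learning model is due to Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW}. Smith and S{\o}rensen \cite{SS} identify the role of unbounded private beliefs. They also discover confounded learning, in which actions respond to signals and yet have the same distribution in every state. Their confounding comes from heterogeneous preferences, whereas that of Section 5.2 comes from the choice of whom to observe. Acemoglu et al.\ \cite{ADLO} study general exogenous networks, and Arieli and Mueller-Frank \cite{AMF} and Kartik et al.\ \cite{KLLR} allow more than two states. In these papers an agent's neighborhood does not depend on her signal.

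Kultti and Miettinen \cite{KM} study costly observation with binary signals. The closest work is Song \cite{Song15}, published in revised form as \cite{Song16}. My comparisons and numbering refer to the arXiv version. The model, the notions of strong beliefs and maximal learning, and the insight that non-observers sustain learning are his. The lower bound in Theorem \ref{thm:main} is a quantitative form of his Lemma 2. His Corollaries 2 and 3 allow asymmetric signals in two special cases: when decisive signals are sufficiently frequent, and when infinitely many agents have capacity $1$ or $n-1$. His Proposition 8 allows them in a different model, where observing an agent also reveals what she observed. He states no rate, although in the symmetric case one can be extracted from the proof of his Lemma 4. He also uses the same capacity condition in a two-state model with coordination motives \cite{SongC}.

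More recently, Kovalenko and Lukyanov \cite{KL} study a symmetric two-state model in which only paying agents enter the record. Learning then fails, and they restore it, with an exponential error bound, by also recording choices made before access. Chen \cite{Chen} gives an exogenous stochastic network in which agents who copy an early action mask the evidence of increasingly rare isolated agents. His example, like mine, uses an early agent who acts on a majority of three. For free observation, Hann-Caruthers, Martynov and Tamuz \cite{HMT} study the speed of learning. The criterion of finite total loss in Corollary \ref{cor:total} follows Rosenberg and Vieille \cite{RV}.

Comparing an agent's payoff with that of a simple imitation rule is the improvement principle of \cite{BF,ADLO}. Hellinger affinities \cite{Kakutani} and garblings \cite{Blackwell} are classical tools. The new step is Lemma \ref{lem:contract}, which converts such a payoff comparison into a contraction of the affinity.

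\section{Model}

\subsection{Private Signal Structure}

The state $\theta$ is uniformly distributed on $\Theta=\{0,\dots,M-1\}$, where $M\ge2$. Given $\theta$, agents $n=1,2,\dots$ receive independent signals $s_n$ with law $F_\theta$ on an arbitrary measurable space. Signals are \emph{non-revealing}, meaning that the laws $F_\theta$ are mutually absolutely continuous.

Let $F=\frac1M\sum_\theta F_\theta$. The \emph{private belief} $p=(p_\theta)_{\theta\in\Theta}$ is the posterior given the signal, so that $dF_\theta=Mp_\theta\,dF$. All its coordinates are positive almost surely. Write $\pmax=\max_\theta p_\theta$.

\subsection{The Sequential Decision Process}

Fix a cost $c\in(0,\frac12)$ and capacities $K(n)\in\{0,\dots,n-1\}$. Write $[k]=\{1,\dots,k\}$. Having seen $s_n$, agent $n$ decides whether to pay $c$. If she pays, she selects a set $G\subset[n-1]$ with $|G|\le K(n)$ and sees $a_G=(a_i)_{i\in G}$. She then chooses $a_n\in\Theta$ and receives $\mathbf 1\{a_n=\theta\}$, less the cost if she paid it. Others do not see her signal, whether she paid, or whom she observed.

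Following \cite{Song15}, the capacity structure has \emph{infinite observations} if $K(n)\to\infty$.

\subsection{Strong Private Beliefs}

Let $S_a=\{s:p_a\ge1-c\}$ be the set of signals that are \emph{decisive} for action $a$. These sets are disjoint because $c<\frac12$. Let $W$ be the set of remaining signals.

\begin{defn}
Private beliefs are \textbf{strong} if $F(S_a)>0$ for every $a\in\Theta$, and $F(W)>0$.
\end{defn}

The condition on $W$ excludes only a trivial case in which nobody observes. In Song's setting, beliefs that are strong in his sense satisfy this definition.

\section{Equilibrium and Learning}

\subsection{Equilibrium}

The \emph{type} of an agent consists of her signal and an independent randomization device. A strategy measurably assigns an observation decision to each type, and an action to each type and observation. An \emph{equilibrium} is a profile in which each strategy maximizes its owner's expected payoff given the others. Every perfect Bayesian equilibrium, pure or mixed, qualifies. Payoffs do not depend on successors, so an equilibrium can be constructed one agent at a time.

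Fix an equilibrium. For a finite set of agents $G$ and $g\in\Theta^G$, let $\mu^G_\theta(g)=\PP(a_G=g\mid\theta)$. The laws $\mu_\theta^G$ are mutually absolutely continuous, since $a_G$ is a function of finitely many types. An agent with belief $p$ who observes $G$ and acts optimally errs with probability
\[
e(G,p)=\sum_g\Big(\sum_\theta p_\theta\mu^G_\theta(g)-\max_\theta p_\theta\mu^G_\theta(g)\Big).
\]
The smallest such error available to agent $n$ is
\[
e_n(p)=\min\{e(G,p):G\subset[n-1],\ |G|\le K(n)\}.
\]

\subsection{Learning}

Consider an ideal agent who can learn $\theta$ by paying $c$, and who does not pay when indifferent. With signal $s_n$ she takes the \emph{ideal action} $a_n^*$, equal to $a$ if $s_n\in S_a$ and to $\theta$ if $s_n\in W$. Let $P^*(c)=\PP(a_n^*=\theta)$.

\begin{defn}[Song \cite{Song15}]
An equilibrium has \textbf{maximal learning} if $\PP(a_n=\theta)\to P^*(c)$.
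\end{defn}

The \emph{loss} $L_n$ is the ideal agent's expected payoff minus that of agent $n$. The corresponding shortfall in accuracy is $D_n=P^*(c)-\PP(a_n=\theta)$. Finally, $\ell(p)=\max\{1-c-\pmax,0\}$ is the value of the option to buy the state. The next result does not require strong beliefs.

\begin{prop}\label{prop:basic}
The following hold in every equilibrium.
\begin{itemize}
\item[(a)] Almost surely, agent $n$ observes if $e_n(p)<1-c-\pmax$, and does not observe if $e_n(p)>1-c-\pmax$. If she does not observe, she chooses a most likely state under $p$. If $s_n\in S_a$, she chooses $a$ without observing.
\item[(b)] $L_n=\EE\min\{e_n(p),\ell(p)\}$.
\item[(c)] $D_n=\PP(a_n\ne a_n^*)$, and for every $\eta\in(0,1]$,
\[
L_n\le D_n\le L_n/\eta+\PP(0<\ell(p)<\eta).
\]
In particular, maximal learning holds if and only if $L_n\to0$.
\end{itemize}
\end{prop}

\section{Costly Learning with Strong Private Beliefs}

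\subsection{Maximal Learning and Its Rate}

Suppose that private beliefs are strong, and define
\[
\delta=\min_{a\ne\theta}\big(F_a(S_a)-F_\theta(S_a)\big),\qquad
\lambda=M\min_{a,\theta}F_\theta(S_a),\qquad
\bar\ell=\EE\,\ell(p).
\]
Then $\delta,\lambda\in(0,1)$ and $\bar\ell>0$. Also let
\[
C=\frac{M(M-1)}4,\qquad
\rho(\gamma)=1-\frac2M\Big(1-\sqrt{1-\gamma^2}\Big),\qquad
\rho=\rho(\delta)\in(0,1).
\]

The upper bound on the loss involves the capacities of an agent's predecessors as well as her own.

\begin{defn}
Let $m_1=0$ and $m_{n+1}=m_n+\mathbf 1\{K(n)\ge m_n\}$. The \textbf{effective capacity} of agent $n$ is $\kappa(n)=\min\{K(n),m_n\}$.
\end{defn}

To read this definition, build a panel by going through the agents in order. Admit each agent whose capacity would let her observe all the current members. Then $m_n$ is the size of the panel when agent $n$ arrives, and $\kappa(n)$ is the number of members she can observe.

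\begin{thm}\label{thm:main}
Let $M\ge2$ and let private beliefs be strong. For every capacity structure and every equilibrium, the following hold.
\begin{itemize}
\item[(a)] For every $n$,
\[
\bar\ell\,\lambda^{K(n)}\le L_n\le C\rho^{\kappa(n)}.
\]
\item[(b)] For every $n$, $L_n\le C\rho^{K(n)}+\xi_n$, where the numbers $\xi_n\ge0$ do not depend on the equilibrium and $\sum_n\xi_n\le C/(1-\rho)$. If $K(n+1)\le K(n)+1$ for all $n$, then every $\xi_n$ is zero.
\item[(c)] Maximal learning holds if and only if $K(n)\to\infty$.
\end{itemize}
\end{thm}

Part (c) contains Song's Theorem 2. The bounds also show that the failure of maximal learning under a large fixed capacity is slight. If $K(n)=\min\{k,n-1\}$, every agent after the $k$th loses between $\bar\ell\lambda^k$ and $C\rho^k$. When $\pmax$ has a bounded density near $1-c$, Proposition \ref{prop:basic}(c) gives $L_n\le D_n=O(\sqrt{L_n})$, so the shortfall in accuracy is exponentially small too.

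Since the correction is summable, it does not affect whether the total loss is finite.

\begin{cor}\label{cor:total}
Let private beliefs be strong. If $K(n)\ge r\log n$ for all large $n$, where $r>1/\log(1/\rho)$, then $\sum_nL_n<\infty$ in every equilibrium. If $K(n)\le\log n/\log(1/\lambda)$ for all large $n$, then $\sum_nL_n=\infty$ in every equilibrium.
\end{cor}

The proof of Theorem \ref{thm:main} uses three lemmas. I measure how poorly a set of actions separates the states by the sum of the pairwise Hellinger affinities,
\[
\Phi(G)=\sum_{\theta<\theta'}\sum_g\sqrt{\mu^G_\theta(g)\,\mu^G_{\theta'}(g)}.
\]
Thus $\Phi(\varnothing)=2C$. The first lemma bounds the error from observing $G$.

\begin{lem}\label{lem:error}
In every equilibrium, $e(G,p)\le\frac12\Phi(G)$. If private beliefs are strong, then also $e(G,p)\ge\lambda^{|G|}(1-\pmax)$.
\end{lem}

The second lemma records the evidence supplied by non-observers. Let $\nu^i_\theta(a)$ be the probability, in state $\theta$, that agent $i$ does not observe and chooses $a$.

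\begin{lem}\label{lem:non}
Suppose that in equilibrium agent $i$ almost surely chooses $a$ without observing when her signal lies in a set $E$. Then $\nu^i_a(a)-\nu^i_\theta(a)\ge F_a(E)-F_\theta(E)$ for every $\theta\neq a$. Under strong private beliefs, therefore, $\nu^i_a(a)-\nu^i_\theta(a)\ge\delta$ for all $i$ and all $a\ne\theta$.
\end{lem}

The third lemma is the main step. It says that the observing types of agent $i$ cannot cancel this evidence on average, provided that we condition only on actions she could have observed.

\begin{lem}\label{lem:contract}
Suppose that in equilibrium $\nu^i_a(a)-\nu^i_\theta(a)\ge\gamma>0$ for all $a\ne\theta$. Then for every $G\subset[i-1]$ with $|G|\le K(i)$,
\[
\Phi(G\cup\{i\})\le\rho(\gamma)\,\Phi(G).
\]
\end{lem}

Agent $i$ need not ever observe $G$, and the proof uses no description of the neighborhoods that she does observe. Applying the lemma to each new member of the panel gives the upper bound in Theorem \ref{thm:main}.

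\subsection{An Example}

The following example shows that $\kappa(n)$ cannot be replaced by $K(n)$ in Theorem \ref{thm:main}(a). Indeed, no upper bound that tends to zero with an agent's own capacity holds uniformly over capacity structures and equilibria.

Let $M=2$ and $c=1/10$. A signal names a state and has one of two strengths. Independently of the state, it is decisive with probability $9/23$ and mild with probability $14/23$. In either state, a decisive signal is correct with probability $25/27$ and a mild signal with probability $65/84$. Since $65/84<1-c<25/27$, beliefs are strong. Fix $N\ge7$ and let
\[
K(1)=K(2)=K(3)=0,\qquad K(4)=3,\qquad K(n)=1\ \ (5\le n<N),\qquad K(N)=N-1.
\]
Later capacities are arbitrary.

Agents 1, 2 and 3 follow their signals. Each is correct with probability $\frac9{23}\cdot\frac{25}{27}+\frac{14}{23}\cdot\frac{65}{84}=\frac56$, so their majority is correct with probability $3(\frac56)^2-2(\frac56)^3=\frac{25}{27}$. We have $\frac56>\frac{65}{84}$ and $\frac{25}{27}-c>\frac{65}{84}$. Hence agent 4, if her signal is mild, optimally observes all three and follows the majority. Her accuracy is therefore $25/27$ in each state.

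For an agent $5\le n<N$ with a mild signal, it is optimal to pay and copy any predecessor of accuracy $25/27$. Her own accuracy is then again $25/27$ in each state. By induction, the following behavior is part of an equilibrium. With a mild signal, agent 5 copies agent 4. Each agent $6\le n<N$ copies agent 4 if she has a mild signal naming state 0, and copies agent 5 if she has a mild signal naming state 1.

The event $\{a_4=1,a_5=0\}$ has positive probability in both states. On this event, agent $6\le n<N$ chooses 1 exactly when her signal is decisive for 1 or mild for 0. In states 1 and 0 respectively, this has probability
\[
\frac9{23}\cdot\frac{25}{27}+\frac{14}{23}\cdot\frac{19}{84}=\frac12
\qquad\text{and}\qquad
\frac9{23}\cdot\frac{2}{27}+\frac{14}{23}\cdot\frac{65}{84}=\frac12.
\]
So $a_6,\dots,a_{N-1}$ are independent fair coin tosses in both states. It follows that
\[
e_N(p)\ge\sum_{g\in\{0,1\}^5:\ g_4=1,\ g_5=0}\ \min_\theta\, p_\theta\,\mu_\theta^{[5]}(g).
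\]
The right side is positive and does not depend on $N$. Thus $L_N$ is bounded away from zero, although agent $N$ can observe an arbitrarily long history. Her effective capacity is only $2$.

The signals here are symmetric, but the equilibrium is not. The example also shows why a new proof is needed. Song's proof shows that the first $k$ actions reveal the state as $k$ grows, whatever the capacities of those agents. Here they do not.

\subsection{Exact Limits with Unbounded Capacity}

If $K(n)$ is unbounded but does not tend to infinity, maximal learning fails. With two states one can say exactly by how much.

Let $M=2$, and identify a private belief with the number $q=p_1$. In state $\theta$ an ideal action is wrong with probability $\alpha_\theta=F_\theta(S_{1-\theta})$. An agent with belief $q$ who sees $k$ conditionally independent ideal actions errs with probability
\[
e_k^*(q)=\sum_{j=0}^k\binom kj\min\Big\{q\,(1-\alpha_1)^j\alpha_1^{k-j},\ (1-q)\,\alpha_0^j(1-\alpha_0)^{k-j}\Big\}.
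\]
If she may buy this sample at cost $c$, her loss is $L_k^*=\EE\min\{e_k^*(q),\ell(q)\}$. Let $P_k^*(c)$ be her probability of matching the state.

Call the signal structure \emph{balanced} if $F_\theta(S_\theta)\ge F_\theta(S_{1-\theta})$ for both $\theta$. This means that in each state a decisive signal is at least as likely to be right as wrong. Every symmetric structure is balanced.

\begin{thm}\label{thm:exact}
Let $M=2$, let private beliefs be strong, and let the signal structure be balanced. In every equilibrium, $L_n\ge L^*_{K(n)}$ for all $n$. If $\sup_nK(n)=\infty$, then
\[
L_n-L^*_{K(n)}\to0.
\]
If in addition the distribution of $q$ has no atoms, then $\PP(a_n=\theta)-P^*_{K(n)}(c)\to0$.
\end{thm}

All the assumptions on signals hold in the setting of Song's Theorem 2. The agents with growing capacity may be arbitrarily sparse. Their presence still gives every late agent nearly the best payoff that her capacity permits under any capacity structure and in any equilibrium.

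\subsection{A Small Marginal Cost of Observation}

Song's Proposition 6(b) shows, under unbounded beliefs, that a positive marginal cost of observation prevents maximal learning. The argument behind Lemma \ref{lem:contract} determines the order of the resulting loss when the marginal cost is constant and small.

\begin{prop}\label{prop:marginal}
Let $M\ge2$, let private beliefs be strong, and let $K(n)=n-1$. Suppose that observing $G$ costs $c+\varepsilon|G|$, while the ideal agent still pays $c$. There are constants $r_1,r_2,\varepsilon_0>0$, depending only on $c$ and the signal structure, such that for all $\varepsilon\in(0,\varepsilon_0)$, all equilibria and all $n>r_2\log(1/\varepsilon)$,
\[
r_1\,\varepsilon\log(1/\varepsilon)\le L_n\le r_2\,\varepsilon\log(1/\varepsilon).
\]
\end{prop}

\section{Discussion}

\subsection{Beyond Strong Private Beliefs}

Return to a fixed cost. Let $M=2$ and $F_0\ne F_1$, but do not assume strong beliefs. Let $\underline q<\frac12<\bar q$ be the endpoints of the support of $q$, and let
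\[
d=\max\{0,\ \underline q-c,\ 1-c-\bar q\}.
\]
Strong beliefs imply $d=0$. The converse fails, for instance when $q$ is atomless with support $[c,1-c]$. In that case almost every type would pay to learn the state.

\begin{thm}\label{thm:weak}
Let $M=2$ and $F_0\ne F_1$.
\begin{itemize}
\item[(a)] If $K(n)\to\infty$, then $\limsup_nL_n\le d/c$ in every equilibrium.
\item[(b)] If $d>0$ and $K(n)=n-1$ for all $n$, then no equilibrium has maximal learning.
\end{itemize}
Consequently, maximal learning holds in every equilibrium of every capacity structure with infinite observations if and only if $\underline q\le c$ and $\bar q\ge1-c$.
\end{thm}

In the boundary case just described, $P^*(c)=1$. Actions then converge in probability to the true state, although private beliefs are bounded and observation is costly. The reason is that types near the ends of the support decline to pay for as long as observation is imperfect, and their actions improve the record. Part (b) adapts the usual cascade argument \cite{BHW,SS}.

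\subsection{Privately Known Costs}

Song's conclusion asks about costs that are random and privately known. Theorem \ref{thm:main} covers i.i.d.\ costs $c_n\in(0,\frac12)$ that are independent of the state and the signals. Treat $(s_n,c_n)$ as the signal, and use the agent's own cost in the definitions of $S_a$, $W$, $\ell$ and the ideal agent. If beliefs are strong in this sense, the proof applies unchanged. In particular, the deviation used for Lemma \ref{lem:contract} does not alter any type's payment.

\section{Conclusion}

With strong private beliefs, infinite observations are necessary and sufficient for maximal learning for any finite number of equally likely states, and no symmetry of signals or strategies is needed. Up to a summable correction, the loss falls exponentially with capacity. Both facts follow from optimal behavior, which forces each action to add information to any sample its author could have bought.

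Three questions remain open. First, the bases $\lambda$ and $\rho$ differ, and I have not determined the exact exponent when all agents have the same large capacity. Second, I have kept Song's uniform prior and matching payoffs. Third, when $d>0$, Theorem \ref{thm:weak} rules out maximal learning under full capacity but does not decide whether some other capacity structure could produce it.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Given the state, the type of agent $n$ is independent of earlier actions. Her best payoff is therefore $\pmax$ if she does not observe, and $1-c-e_n(p)$ if she does. An optimal strategy attains the larger of these at almost every type.

We have $e_n(p)>0$ almost surely, because $p$ has positive coordinates and each $G$ has a realization of positive probability in all states. On $S_a$ we have $1-c-\pmax\le0$, so the agent does not observe and chooses $a$. This proves (a). The ideal payoff is $\max\{\pmax,1-c\}$, and subtracting gives (b).

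For (c), part (a) gives $a_n=a_n^*$ off $W$, while $a_n^*=\theta$ on $W$. Hence
\[
D_n=\PP(s_n\in W,\ a_n\ne\theta)=\PP(a_n\ne a_n^*).
\]
Given her type, the agent errs with probability $e_n(p)$ if she observes, and with probability $1-\pmax\ge\ell(p)$ otherwise. Thus $D_n\ge L_n$.

Now consider a type with $\ell(p)\ge\eta$. If $e_n(p)<\eta$, she observes and errs with probability $e_n(p)=\min\{e_n(p),\ell(p)\}$. Otherwise $\min\{e_n(p),\ell(p)\}\ge\eta$. In both cases her error probability is at most $\min\{e_n(p),\ell(p)\}/\eta$. The other signals in $W$ have probability $\PP(0<\ell(p)<\eta)$, which proves the upper bound. That probability tends to zero with $\eta$, so $L_n\to0$ if and only if $D_n\to0$. The same equivalence holds along any subsequence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
Drop the superscript $G$, and let $t(g)$ maximize $p_\theta\mu_\theta(g)$ over $\theta$. Then
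\[
e(G,p)=\sum_g\sum_{\theta\ne t(g)}p_\theta\mu_\theta(g)
\le\sum_g\sum_{\theta\ne t(g)}\sqrt{p_\theta\, p_{t(g)}\,\mu_\theta(g)\,\mu_{t(g)}(g)}
\le\tfrac12\Phi(G),
\]
since the product of two distinct coordinates of $p$ is at most $\frac14$.

If each $i\in G$ has a signal in $S_{g_i}$, then $a_G=g$ almost surely. Under strong beliefs, therefore, $\mu_\theta(g)\ge(\lambda/M)^{|G|}$ for every $\theta$ and each of the $M^{|G|}$ vectors $g$. Substituting in the first expression for $e(G,p)$, and using $1-p_{t(g)}\ge1-\pmax$, gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:non}]
Let $x(s)$ be the probability that agent $i$ chooses $a$ without observing, given signal $s$. Then
\[
\nu^i_a(a)-\nu^i_\theta(a)=M\int x\,(p_a-p_\theta)\,dF.
\]
By Proposition \ref{prop:basic}(a), the integrand is nonnegative almost everywhere. Restricting the integral to $E$, where $x=1$, gives the first claim. Taking $E=S_a$ gives the second.
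\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Write $\mu_\theta=\mu_\theta^G$. Sums over $g$ run over the common support of these laws. Let $O$ be the event that agent $i$ pays, and put
\[
y_\theta(a|g)=\PP(a_i=a\mid\theta,\ a_G=g),\qquad
z_\theta(a|g)=\PP(O,\ a_i=a\mid\theta,\ a_G=g).
\]
The event that she chooses $a$ without paying depends only on her type, which is independent of $a_G$ given $\theta$. Hence
\begin{equation}\label{eq:split}
y_\theta(a|g)=\nu^i_\theta(a)+z_\theta(a|g).
\end{equation}
For each $g$, let $b=b(g)$ be a state that maximizes $\mu_\theta(g)$. For $a\ne b$, define
\[
w(g,a)=\sqrt{\mu_a(g)\mu_b(g)},\qquad
\Delta(g,a)=y_a(a|g)-y_b(a|g).
\]
Let $T=\sum_g\sum_{a\ne b}w(g,a)$, which is positive.

\medskip
\emph{Step 1: a deviation.} Let agent $i$ keep her behavior off $O$. On $O$, let her observe $G$ and choose $b(a_G)$. This is feasible because $|G|\le K(i)$, and it leaves her payment unchanged. It cannot raise her probability of being correct, so
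\begin{equation}\label{eq:deviation}
\frac1M\sum_g\Big(\sum_a\mu_a(g)z_a(a|g)-\mu_b(g)\sum_az_b(a|g)\Big)\ge0.
\end{equation}
The terms with $a=b$ cancel. For $a\ne b$ we have $\mu_a(g)\le w(g,a)\le\mu_b(g)$. As the $z$'s are nonnegative, replacing both $\mu_a(g)$ and $\mu_b(g)$ by $w(g,a)$ can only increase each remaining difference. Therefore
\[
\sum_g\sum_{a\ne b}w(g,a)\big(z_a(a|g)-z_b(a|g)\big)\ge0.
\]
By \eqref{eq:split} and the hypothesis on $\nu^i$,
\begin{equation}\label{eq:average}
\sum_g\sum_{a\ne b}w(g,a)\,\Delta(g,a)\ge\gamma T.
\end{equation}

\medskip
\emph{Step 2: pairs containing $b$ carry a fixed share of $\Phi(G)$.} If $a,a',b$ are distinct, then $\sqrt{\mu_a(g)\mu_{a'}(g)}\le\frac12(w(g,a)+w(g,a'))$. Each $a\ne b$ belongs to $M-2$ such pairs $\{a,a'\}$. Thus
\begin{equation}\label{eq:share}
\Phi(G)\le T+\frac{M-2}2\,T=\frac M2\,T.
\end{equation}

\medskip
\emph{Step 3: contraction.} For probability vectors $y,y'$ on $\Theta$, let $H(y,y')=\sum_x\sqrt{y(x)y'(x)}$, which is at most $1$. By the Cauchy--Schwarz inequality, for every $a$,
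\[
2|y(a)-y'(a)|\le\sum_x\big|\sqrt{y(x)}-\sqrt{y'(x)}\big|\big(\sqrt{y(x)}+\sqrt{y'(x)}\big)
\le2\sqrt{1-H(y,y')^2}.
\]
Hence $H\big(y_a(\cdot|g),y_b(\cdot|g)\big)\le\sqrt{1-\Delta(g,a)^2}$. Now
\begin{equation}\label{eq:chain}
\Phi(G\cup\{i\})=\sum_g\sum_{\theta<\theta'}\sqrt{\mu_\theta(g)\mu_{\theta'}(g)}\;H\big(y_\theta(\cdot|g),y_{\theta'}(\cdot|g)\big).
\end{equation}
Bounding $H$ by $1$ for the pairs that do not contain $b$, we obtain
\[
\Phi(G\cup\{i\})\le\Phi(G)-T+\sum_g\sum_{a\ne b}w(g,a)\sqrt{1-\Delta(g,a)^2}.
\]
The function $\sqrt{1-x^2}$ is concave on $[-1,1]$ and decreasing on $[0,1]$. By Jensen's inequality with weights $w/T$, and by \eqref{eq:average}, the last sum is at most $T\sqrt{1-\gamma^2}$. Together with \eqref{eq:share}, this gives
\[
\Phi(G\cup\{i\})\le\Phi(G)-T\Big(1-\sqrt{1-\gamma^2}\Big)\le\rho(\gamma)\,\Phi(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
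(a) By Lemma \ref{lem:error}, $e_n(p)\ge\lambda^{K(n)}(1-\pmax)\ge\lambda^{K(n)}\ell(p)$. Proposition \ref{prop:basic}(b) then gives the lower bound.

For the upper bound, let $i_1<i_2<\cdots$ be the agents $i$ with $K(i)\ge m_i$. This list may be finite. Put $G_j=\{i_1,\dots,i_j\}$ and $G_0=\varnothing$. Exactly $m_n$ agents on the list precede agent $n$. In particular, $|G_{j-1}|=m_{i_j}\le K(i_j)$. Lemmas \ref{lem:non} and \ref{lem:contract} give $\Phi(G_j)\le\rho\,\Phi(G_{j-1})$, and so $\Phi(G_j)\le2C\rho^j$. Agent $n$ can observe $G_{\kappa(n)}$. By Lemma \ref{lem:error}, $e_n(p)\le C\rho^{\kappa(n)}$ for every $p$, and the same bound holds for $L_n$.

(b) Let $\xi_n=C\rho^{m_n}\mathbf 1\{K(n)>m_n\}$. Then $C\rho^{\kappa(n)}\le C\rho^{K(n)}+\xi_n$. Whenever $K(n)>m_n$, we have $m_{n+1}=m_n+1$. Distinct agents with $\xi_n>0$ therefore have distinct values of $m_n$, and $\sum_n\xi_n\le C\sum_{j\ge0}\rho^j=C/(1-\rho)$.

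Suppose that $K(n+1)\le K(n)+1$ for all $n$. I show by induction that $K(n)\le m_n$. Both sides are zero at $n=1$. If $K(n)=m_n$, then $K(n+1)\le m_n+1=m_{n+1}$. If $K(n)<m_n$, then $K(n+1)\le m_n=m_{n+1}$. Hence every $\xi_n$ is zero.

(c) Since $\xi_n\to0$, parts (a) and (b) show that $L_n\to0$ if and only if $K(n)\to\infty$. Apply Proposition \ref{prop:basic}(c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:total}]
In the first case, $\rho^{K(n)}\le n^{-r\log(1/\rho)}$ for large $n$, so the upper bound in Theorem \ref{thm:main}(b) is summable. In the second case, $\lambda^{K(n)}\ge1/n$ for large $n$, so the lower bound in Theorem \ref{thm:main}(a) is not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We have $\alpha_0=F_0(S_1)<F_1(S_1)\le1-\alpha_1$, so $\alpha_0+\alpha_1<1$. The error $e_k^*(q)$ is nonincreasing in $k$. The calculation in Lemma \ref{lem:error} gives
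\begin{equation}\label{eq:ideal}
\sup_qe_k^*(q)\le\tfrac12\Big(\sqrt{\alpha_0(1-\alpha_1)}+\sqrt{\alpha_1(1-\alpha_0)}\Big)^k\longrightarrow0.
\end{equation}

\emph{Lower bound.} Fix an agent $i$ and a realization $g$ of some earlier actions. Let $y_\theta(a)$ be the probability that $a_i=a$, given $\theta$ and $g$. By Proposition \ref{prop:basic}(a) and balance, $y_\theta(a)\ge F_\theta(S_a)\ge\alpha_\theta$ for both $a$. Hence $\alpha_\theta\le y_\theta(a)\le1-\alpha_\theta$. Define
\[
Q(a|0)=\frac{(1-\alpha_1)y_0(a)-\alpha_0y_1(a)}{1-\alpha_0-\alpha_1},\qquad
Q(a|1)=\frac{(1-\alpha_0)y_1(a)-\alpha_1y_0(a)}{1-\alpha_0-\alpha_1}.
\]
These numbers are nonnegative by the bounds on $y_\theta(a)$, and each $Q(\cdot|x)$ sums to one. Direct substitution shows that
\[
y_0=(1-\alpha_0)Q(\cdot|0)+\alpha_0Q(\cdot|1),\qquad
y_1=\alpha_1Q(\cdot|0)+(1-\alpha_1)Q(\cdot|1).
\]
So, given $g$, the action $a_i$ can be simulated without knowledge of the state by passing one fresh ideal action through $Q$.

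Apply this to the members of a set $G$ in increasing order, taking $g$ to be the actions simulated so far. This generates the law of $a_G$, in each state, from $|G|$ conditionally independent ideal actions. Therefore $e(G,q)\ge e^*_{|G|}(q)$. It follows that $e_n\ge e^*_{K(n)}$ and $L_n\ge L^*_{K(n)}$.

\medskip
\emph{Upper bound.} Suppose that $K$ is unbounded. Along a subsequence on which $K(i)\to\infty$, Theorem \ref{thm:main}(b) and Proposition \ref{prop:basic}(c) give $D_i\to0$. Fix $\eta>0$. By \eqref{eq:ideal}, choose $k$ with $\sup_qe_k^*(q)\le\eta$. Then choose a set $J$ of $k$ agents with $\sum_{i\in J}D_i\le\eta$.

In each state, $a_J$ differs from $a_J^*$ with probability at most $2\eta$, and the coordinates of $a_J^*$ are independent ideal actions. Any agent $n>\max J$ can observe $\min\{K(n),k\}$ members of $J$ and treat their actions as ideal. Hence
\[
e_n(q)\le e^*_{\min\{K(n),k\}}(q)+2\eta\le e^*_{K(n)}(q)+3\eta.
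\]
Thus $\sup_q|e_n(q)-e^*_{K(n)}(q)|\to0$, which implies $L_n-L^*_{K(n)}\to0$.

\medskip
\emph{Accuracy.} Every subsequence has a further subsequence on which $K(n)$ either tends to infinity or is constant, so it suffices to treat these two cases.

In the first case, $L_n\to0$ and $L^*_{K(n)}\to0$. The proof of Proposition \ref{prop:basic}(c) also applies to an agent who can buy $k$ ideal actions. So both $\PP(a_n=\theta)$ and $P^*_{K(n)}(c)$ tend to $P^*(c)$.

In the second case, let $K(n)=k$ and $v(q)=\min\{q,1-q\}-e_k^*(q)$. The function $v$ is nonnegative, is convex on each of $[0,\frac12]$ and $[\frac12,1]$, and vanishes at $0$ and $1$. It therefore equals $c$ at no more than two points, which have probability zero. By Proposition \ref{prop:basic}(a), the error probability of agent $n$ given $q$ converges almost surely to $e_k^*(q)$ where $v(q)>c$, and to $\min\{q,1-q\}$ where $v(q)<c$. Dominated convergence gives $\PP(a_n=\theta)\to P_k^*(c)$.
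\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:marginal}]
Parts (a) and (b) of Proposition \ref{prop:basic} hold with $e_n$ replaced by
\[
\tilde e_n(p)=\min_{G\subset[n-1]}\{e(G,p)+\varepsilon|G|\}.
\]
The proofs of Lemmas \ref{lem:error} and \ref{lem:non} are unchanged.

For the lower bound, let $k_0=\log(1/\varepsilon)/(2\log(1/\lambda))$. If $|G|\ge k_0$, then $\varepsilon|G|\ge\varepsilon k_0$. If $|G|<k_0$, Lemma \ref{lem:error} gives $e(G,p)\ge c\sqrt\varepsilon$ on $W$. For small $\varepsilon$ we have $\varepsilon k_0\le c\sqrt\varepsilon\le1$. Hence
\[
L_n\ge\EE\min\{\varepsilon k_0,\ell(p)\}\ge\varepsilon k_0\bar\ell.
\]

For the upper bound, let $\rho'=\rho(\delta/2)$ and $k=\lceil\log(1/\varepsilon)/\log(1/\rho')\rceil$. For $i\le k$, repeat the proof of Lemma \ref{lem:contract} with $G=[i-1]$. The deviation now raises the payment by at most $\varepsilon k$. So \eqref{eq:deviation} holds with right side $-\varepsilon k$, and \eqref{eq:average} holds with right side $\delta T-M\varepsilon k$.

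If $\Phi([i-1])\ge M^2\varepsilon k/\delta$, then \eqref{eq:share} gives $M\varepsilon k\le\delta T/2$. In that case \eqref{eq:average} holds with $\gamma=\delta/2$, and Step 3 yields $\Phi([i])\le\rho'\Phi([i-1])$. In every case $\Phi([i])\le\Phi([i-1])$, by \eqref{eq:chain}. Since $(\rho')^k\le\varepsilon$, we conclude that
\[
\Phi([k])\le\max\{2C\varepsilon,\ M^2\varepsilon k/\delta\}.
\]
Any agent $n>k$ can observe $[k]$. Hence $L_n\le\varepsilon k+\frac12\Phi([k])=O(\varepsilon\log(1/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
With two states,
\[
e(G,q)=\sum_g\min\{q\,\mu_1^G(g),\ (1-q)\,\mu_0^G(g)\}.
\]
This function of $q\in[0,1]$ is nonnegative, concave and $1$-Lipschitz, and it weakly decreases when $G$ is enlarged. Hence $e([k],\cdot)$ decreases uniformly to a nonnegative, concave and continuous function $e_\infty$. Moreover, $e(G,\cdot)\ge e_\infty$ for every finite $G$. Nonnegativity and concavity imply that
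\begin{equation}\label{eq:concave}
e_\infty(q)\ge\min\{q,1-q\}\,\max_{q'}e_\infty(q').
\end{equation}

(a) Since $e_n\le e([K(n)],\cdot)$ and $K(n)\to\infty$, it suffices to show that $\max e_\infty\le d/c$.

If $e_\infty(\bar q)\le1-c-\bar q$, then $\frac12<\bar q\le1-c$ and $e_\infty(\bar q)\le d$. The claim follows from \eqref{eq:concave}. The same argument applies if $e_\infty(\underline q)\le\underline q-c$.

Suppose that neither inequality holds. By continuity, there is $\eta>0$ with $\underline q+\eta<\frac12<\bar q-\eta$ such that $e_\infty(q)>1-c-\max\{q,1-q\}$ on both of the signal sets
\[
E_0=\{s:\underline q\le q\le\underline q+\eta\},\qquad
E_1=\{s:\bar q-\eta\le q\le\bar q\}.
\]
These sets have positive probability, so $\gamma=\min_a\big(F_a(E_a)-F_{1-a}(E_a)\big)$ is positive. Because $e_i\ge e_\infty$, every agent $i$ with a signal in $E_a$ almost surely chooses $a$ without observing. By Lemma \ref{lem:non}, the hypothesis of Lemma \ref{lem:contract} holds for every agent with this $\gamma$.

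The list $i_1,i_2,\dots$ from the proof of Theorem \ref{thm:main} is infinite, since otherwise $K$ would be bounded. Lemmas \ref{lem:error} and \ref{lem:contract} give $e_\infty\le\frac12\Phi(G_j)\le\frac12\rho(\gamma)^j$ for every $j$. So $e_\infty=0$, and the claim holds in this case too.

(b) Relabeling the states if necessary, assume that $\underline q>c$. Suppose that maximal learning holds. We have $L_n\ge\EE\min\{e_\infty(q),\ell(q)\}$, and $\ell(q)>0$ on the event $\{\underline q\le q\le\frac12\}$, which has positive probability. So $e_\infty$ vanishes at an interior point. By \eqref{eq:concave}, it vanishes everywhere.

Under full capacity, $e_n=e([n-1],\cdot)$. Choose $N$ with $\max_qe_n(q)<\underline q-c$ for all $n\ge N$. From agent $N$ on, every agent with $q\le\frac12$ observes, so every non-observer chooses $1$. An observer attains the error $e([n-1],q)$. Her action is therefore almost surely optimal given her signal and the whole history, even if she observes only part of it.

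There is a history $g$ of the first $N-1$ agents such that
\[
\underline q\,\mu_1^{[N-1]}(g)>(1-\underline q)\,\mu_0^{[N-1]}(g),
\]
since otherwise $e_N(\underline q)=\underline q$. Both probabilities are positive, by mutual absolute continuity. After $g$, agent $N$ almost surely chooses $1$, whether or not she observes. Her action leaves both likelihoods unchanged, so by induction all her successors choose $1$ as well. It follows that
\[
e_\infty(\tfrac12)\ge\tfrac12\min_\theta\mu_\theta^{[N-1]}(g)>0,
\]
a contradiction.

The final assertion follows from (a), (b) and Proposition \ref{prop:basic}(c).
\end{proof}

\end{document}
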